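# A SUBSTITUTE FOR BERBEE'S COUPLING AND DEGENERATE U-PROCESSES OF STRONGLY MIXING RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider classes of symmetric indicator kernels that remain Vapnik–Chervonenkis classes when arguments are frozen. We ask when every sample with a small enough strong mixing coefficient can be coupled with an independent sample so that each kernel takes the same values on both, except on the tuples that meet a bounded set of observations. This is possible if and only if a parameter of the class, its mixing dimension, is finite. For such a class, and for a stationary sequence with polynomial mixing rate of a large enough exponent depending on the class, the $k$-th term of Hoeffding's decomposition is uniformly of order $n^{-k/2}$ for every $k$. It has a Gaussian chaos limit, provided for $k\ge2$ that pairs at a fixed lag obey a uniform law of large numbers. Semialgebraic classes meet all these requirements, with no condition on the marginal or joint laws. We deduce asymptotic normality of rank estimators under identification, smoothness and no-ties conditions.

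**2020 AMS Mathematics Subject Classification:** Primary: 60F17; Secondary: 60E15, 62E20.

**Key words and phrases:** Coupling, Gaussian chaos, Hoeffding decomposition, semialgebraic class, strong mixing, U-process.

## 1. INTRODUCTION

This paper finds the classes of indicator kernels for which Berbee's coupling has a substitute under strong mixing, and develops for them the theory of degenerate U-processes of every order. For independent data and a Vapnik–Chervonenkis (VC) class, the $k$-th term of Hoeffding's decomposition is uniformly of order $n^{-k/2}$ (Arcones and Giné [3], Sherman [20]). This fact underlies inference for estimators that maximize a discontinuous U-process, such as the maximum rank correlation estimator (Han [12], Sherman [19]).

Under absolute regularity, Berbee's coupling [6] and Yoshihara's inequality [24] apply to all bounded measurable kernels, and Arcones and Yu [4] obtained central limit theorems for VC classes. Both tools fail under strong mixing. Sancetta [18] replaced them by wavelet expansions and stated inequalities of order $n^{-k/2}$ for kernels in $B_p^{s,\infty}(\mathbb R^m)$, $s>m/p$. These kernels are continuous, so rank estimators are not covered. Other work on weakly dependent U-statistics assumes a Lipschitz or variation condition (Dehling and Wendler [11], Leucht [15], Wendler [23]); see also Kroll [14] on V-processes. For empirical processes under strong mixing, bracketing conditions are given by Andrews and Pollard [2] and by Dedecker, Kroll, Merlevède and Wendler [10]. We know of no earlier bound of order $n^{-k/2}$, $k\ge2$, for general semialgebraic classes under strong mixing.

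We work with classes that remain VC when arguments are frozen, and attach to each a mixing dimension. When it is finite, a sample with small mixing coefficient can be replaced by an independent one, with polynomially small probability of failure, at the cost of a bounded number of observations for each kernel. When it is infinite, this is impossible even for stationary sequences with arbitrarily fast mixing. For a single kernel of order two, the condition says that the kernel contains no expanders, and it is equivalent to a version of Yoshihara's inequality. From the coupling we derive maximal inequalities and limit theorems for all Hoeffding terms.

There are two limitations. The polynomial mixing exponent that we require depends on the class and is not optimized. Also, finite mixing dimension is shown to be necessary for the coupling, but only sufficient for the maximal inequalities. Example 2.1 shows that it cannot simply be dropped there.

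The main step shows that a strongly mixing vector conditioned on a rare event is again weakly dependent on a polynomially large part of that event. It is an entropy increment argument in the spirit of Tao [21], arranged to treat all splittings into past and future at once. We also use partitions adapted to a VC class, as in Lovász and Szegedy [16], and the idea of coupling discretized variables, which goes back to Bradley [7].

Section 2 gives the definitions, the results and an application. Section 3 contains the proofs.

## 2. COUPLING AND MAXIMAL INEQUALITIES UNDER STRONG MIXING

We write $\|\cdot\|_p$ for the norm of $L_p(\mathbb P)$ and $[n]=\{1,\dots,n\}$. Constants, including those implied by $\lesssim$, may depend on the class and on fixed parameters. They never depend on the sample size or on the law of the sample. Probability spaces are complete and are enlarged when necessary.

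**2.1. Definition and notation for U-processes.** Let $(X_i)_{i\in\mathbb Z}$ be a stationary sequence in a standard Borel space $\mathcal X$. Let $\mathbf P$ be the law of $X_0$ and $\mathbf Q_g$ the law of $(X_0,X_g)$. For symmetric $f$ on $\mathcal X^m$ put

$$\mathcal U_n^{(m)}(f)=\frac{(n-m)!}{n!}\sum_{\mathbf i\in I_m^n}f(X_{i_1},\dots,X_{i_m}),$$

where $I_m^n$ is the set of tuples in $[n]^m$ with distinct entries. With $\pi_kf(x_1,\dots,x_k)=(\delta_{x_1}-\mathbf P)\cdots(\delta_{x_k}-\mathbf P)\mathbf P^{m-k}f$, Hoeffding's decomposition reads

$$\mathcal U_n^{(m)}(f)=\mathbf P^mf+\sum_{k=1}^m\binom mk\mathcal U_n^{(k)}(\pi_kf).\tag{2.1}$$

**2.2. Classes of U-kernels.** Let $\mathfrak F=\{f_t:t\in\Theta\}$ be a class of symmetric kernels $\mathcal X^m\to\{0,1\}$. We assume that $\Theta$ is standard Borel and that $f_t(x)$ is jointly Borel, so that the suprema and events below are universally measurable. Freezing arguments gives the classes

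$$\mathfrak F_k=\{f(\cdot,z):f\in\mathfrak F,\ z\in\mathcal X^{m-k}\},\qquad k=1,\dots,m.$$

Our basic condition is

**(V)** every $\mathfrak F_k$ has VC dimension at most $V<\infty$.

Under (V), $\mathfrak F_k$ has at most $(N+1)^V$ traces on $N$ points. It has a $\delta$-net of size $C\delta^{-V}$ in $L_1(\mu)$ for every probability $\mu$ ([22], Section 2.6). Any $N$ of its members generate at most $(N+1)^{2^{V+1}}$ atoms [5].

We call $\mathfrak F$ *semialgebraic* if $\mathcal X$ is Euclidean and both $\Theta$ and $\{(t,x):f_t(x)=1\}$ are semialgebraic sets.

**2.3. Dependence conditions.** For $\sigma$-fields put $\alpha(\mathcal A,\mathcal B)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, over $A\in\mathcal A$ and $B\in\mathcal B$. The strong mixing coefficients of $(X_i)$ are $\alpha_j=\alpha(\sigma(X_i,i\le0),\sigma(X_i,i\ge j))$. For an arbitrary vector $Y=(Y_1,\dots,Y_n)$ in $\mathcal X^n$ put

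$$\alpha(Y)=\max_{j<n}\alpha\big(\sigma(Y_1,\dots,Y_j),\sigma(Y_{j+1},\dots,Y_n)\big).$$

Let $\mathbf P_i$ be the law of $Y_i$. For $I\subset[n]$ write $Y_I=(Y_i)_{i\in I}$ and $\mathbf P_I=\bigotimes_{i\in I}\mathbf P_i$. An *independent version* of $Y$ is a vector with independent coordinates and the same marginals.

DEFINITION 2.1. A *$\lambda$-witness for $(k,K)$* consists of a vector $Y$ of length $kK$ with $\alpha(Y)\le\lambda$, a partition of $[kK]$ into $k$-sets $I_1,\dots,I_K$, and a value $v\in\{0,1\}$, such that almost surely some $f\in\mathfrak F_k$ satisfies

$$f(Y_{I_j})=v\quad\text{and}\quad\mathbf P_{I_j}(f=v)\le\lambda,\qquad j=1,\dots,K.$$

The *mixing dimension* of $\mathfrak F$ is the supremum of the $K$ such that, for some $k\le m$, there is a $\lambda$-witness for $(k,K)$ for every $\lambda>0$.

The kernel $f$ may depend on the outcome, and the sets $I_j$ may interlace. Deleting some of them gives a witness for a smaller $K$.

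DEFINITION 2.2. Two points $y,y^*\in\mathcal X^n$ are *$K$-matched* if, for every $k\le m$ and $f\in\mathfrak F_k$, there is $E_f\subset[n]$ with $|E_f|\le K$ such that $f(y_I)=f(y_I^*)$ for all $k$-sets $I$ disjoint from $E_f$. Given a finite Borel partition $\mathcal Q$ of $\mathcal X$, they are *$(K,\mathcal Q)$-matched* if also $y_i$ and $y_i^*$ lie in the same cell for every $i$.

One further condition is used only for the limit law of the degenerate terms:

**(G)** for every $g\ge1$, $\ \sup_{f\in\mathfrak F_2}|n^{-1}\sum_{i\le n}f(X_i,X_{i+g})-\mathbf Q_gf|\to0$ in probability.

PROPOSITION 2.1. *A semialgebraic class satisfies* (V) *and has finite mixing dimension. It satisfies* (G) *for every strongly mixing stationary sequence.*

**2.4. Statement of the results.** The first result characterizes the existence of the coupling.

THEOREM 2.1. *Under* (V) *the following are equivalent.*

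(a) *$\mathfrak F$ has finite mixing dimension.*

(b) *There are $K,C,\theta>0$ such that, for every finite partition $\mathcal Q$, every vector $Y$ of length $n$ has an independent version $Y^*$ with*

$$\mathbb P\big(Y\text{ and }Y^*\text{ are not }(K,\mathcal Q)\text{-matched}\big)\le Cn^K|\mathcal Q|\,\alpha(Y)^\theta.$$

(c) *There is $K$ such that for all $n$, $M$ and $\varepsilon>0$ some $\lambda>0$ has the following property. If $(X_i)$ is stationary, $\alpha_1\le\lambda$, $\alpha_n=0$ and $|\mathcal Q|\le M$, then $(X_1,\dots,X_n)$ is $(K,\mathcal Q)$-matched with some independent version with probability at least $1-\varepsilon$.*

(d) *There are $C,\theta>0$ such that, for all $Y$, all $k\le m$ and all disjoint $k$-sets $I_1,\dots,I_n$,*

$$\mathbb E\sup_{f\in\mathfrak F_k}\Big|\frac1n\sum_{j=1}^n\big(f(Y_{I_j})-\mathbf P_{I_j}f\big)\Big|\le C\big(n^{-1/2}+\alpha(Y)^\theta\big).$$

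For small $\lambda$, the sequences in (c) obey any prescribed positive mixing rate. Thus neither stationarity nor faster mixing enlarges the family of classes that admit the coupling.

COROLLARY 2.1. *For a symmetric Borel kernel $h:\mathcal X^2\to\{0,1\}$ the following are equivalent.*

(i) *The kernel contains no expanders: for some $\lambda>0$ there are no $v$ and $(Y_1,Y_2)$ with $\alpha(Y_1,Y_2)\le\lambda$, $h(Y_1,Y_2)=v$ a.s. and $\mathbf P_1\otimes\mathbf P_2(h=v)\le\lambda$.*

(ii) *For some $C,\theta>0$ and all pairs, $|\mathbb Eh(Y_1,Y_2)-\mathbf P_1\otimes\mathbf P_2h|\le C\alpha(Y_1,Y_2)^\theta$.*

(iii) *The class $\{h\}$ satisfies* (V) *and has finite mixing dimension.*

We now give the maximal inequalities.

THEOREM 2.2. *Let $\mathfrak F$ satisfy* (V) *and have finite mixing dimension, and let $p\ge2$. There is $a=a(\mathfrak F,p)$ such that, for every stationary sequence with $\alpha_j\le c_0j^{-a}$ and all $n\ge m$,*

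$$\Big\|\sup_{f\in\mathfrak F}|\mathcal U_n^{(k)}(\pi_kf)|\Big\|_p\le Cn^{-k/2},\qquad k=1,\dots,m.\tag{2.2}$$

*Moreover, for $2\le L\le n$ and $\gamma>0$,*

$$\mathbb E\sup_{\mathbf P^m|f-f'|\le\gamma}|\mathcal U_n^{(1)}(\pi_1(f-f'))|\le Cn^{-1/2}(L^{-1/16}+\gamma L^C).\tag{2.3}$$

*If $m\ge2$ and $F\ge0$ is symmetric, with $\mathbf P^mF\le\gamma$ and $\mathbf Q_g\otimes\mathbf P^{m-2}F\le\gamma$ for $1\le g\le L$, then*

$$\mathbb E\sup_{|f-f'|\le F}|\mathcal U_n^{(2)}(\pi_2(f-f'))|\le Cn^{-1}(L^{-1/16}+\gamma L^C).\tag{2.4}$$

*Here $f,f'\in\mathfrak F$, and $C$ depends only on $\mathfrak F$, $p$ and $c_0$.*

To describe the limits, let $\mathbb G$ be the centered Gaussian process on Borel subsets of $\mathcal X$ with covariance

$$\sigma(c,c')=\sum_{g\in\mathbb Z}\mathrm{Cov}(1_c(X_0),1_{c'}(X_g)).$$

A *box* is a product $c_1\times\dots\times c_s$ of Borel sets. Let $\mathbb H_s$ assign to it the Wick product $:\!\mathbb G(c_1)\cdots\mathbb G(c_s)\!:$, and let $\mathbb H_0=1$. Put $\nu_g=\mathbf Q_g-\mathbf P^2$, $\kappa_{k,r}=k!/(2^rr!(k-2r)!)$ and

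$$\mathbb K_k=\sum_{0\le r\le k/2}\kappa_{k,r}\sum_{g_1,\dots,g_r\ne0}\nu_{g_1}\otimes\dots\otimes\nu_{g_r}\otimes\mathbb H_{k-2r}\otimes\mathbf P^{m-k}.\tag{2.5}$$

The proof defines (2.5) on $\mathfrak F$ as a limit in mean in $\ell^\infty(\mathfrak F)$, by approximating with step functions and then summing the series over cubes.

THEOREM 2.3. *Under the conditions of Theorem* 2.2, *$\sqrt n\,(\mathcal U_n^{(m)}-\mathbf P^m)$ converges weakly in $\ell^\infty(\mathfrak F)$ to the tight Gaussian process $m\mathbb K_1$. If also* (G) *holds, then, jointly in $k=1,\dots,m$,*

$$\big(n^{k/2}\,\mathcal U_n^{(k)}(\pi_kf)\big)_{f\in\mathfrak F}\Rightarrow\mathbb K_k.$$

REMARK 2.1. Writing $f=\int_0^11\{f>u\}\,du$ extends (2.2) and Theorem 2.3 to $[0,1]$-valued classes whose level sets satisfy the hypotheses. This covers all bounded semialgebraic classes of real kernels.

EXAMPLE 2.1. Condition (V) alone does not give (2.2). Let the free group $\mathbb F_2$ act by shifts on $\mathcal X=[0,1]^{\mathbb F_2}$ with the product Lebesgue measure. Obtain $X_{i+1}$ from $X_i$ by applying one of the generators or their inverses, chosen uniformly. The action on centered $L_2$ functions is a multiple of the regular representation, so $\alpha_j\le(\sqrt3/2)^j$ by Kesten's theorem [13]. Let $h$ be the indicator of the orbit relation, a device borrowed from [1]. Its sections are disjoint or equal, so (V) holds. All orbits are null, so $\pi_2h=h$ and $\mathcal U_n^{(2)}(\pi_2h)=1$ for every $n$.

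**2.5. Application: rank estimators.** Let $m\ge2$ and $\Theta\subset\mathbb R^d$, and let $\hat t_n$ be a measurable maximizer of $\mathcal U_n^{(m)}(f_t)$. Put $\tau_t=\mathbf P^{m-1}f_t$. Assume the following at an interior point $t_0$.

1. For every $\varepsilon>0$, $\sup_{|t-t_0|\ge\varepsilon}\mathbf P^mf_t<\mathbf P^mf_{t_0}$.
2. Near $t_0$, $\tau_t(x)$ is twice continuously differentiable in $t$, with Hessian dominated by a $\mathbf P$-integrable function. Also $\nabla\tau_{t_0}\in L_4(\mathbf P)$, and $\Lambda=\mathbf P\nabla^2\tau_{t_0}$ is negative definite.
3. The map $t\mapsto f_t(x)$ is continuous at $t_0$ for almost every $x$, under $\mathbf P^m$ and under each $\mathbf Q_g\otimes\mathbf P^{m-2}$.

Condition 1 and (2.2) give consistency. Let $\varepsilon_n\to0$, and apply (2.4) with $F=\sup_{|t-t_0|\le\varepsilon_n}|f_t-f_{t_0}|$, letting first $n$ and then $L$ tend to infinity. By condition 3, the second term of (2.1) for $f_t-f_{t_0}$ is $o_{\mathbb P}(1/n)$ uniformly on this neighborhood. By (2.2), so are the higher terms. Taylor's formula and the ergodic theorem then give, with $u=t-t_0$,

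$$\mathcal U_n^{(m)}(f_t-f_{t_0})=\tfrac12u^\top\Lambda u+\frac mn\sum_{i\le n}u^\top\nabla\tau_{t_0}(X_i)+o_{\mathbb P}(|u|^2+1/n).$$

Sherman's argument for maximizers with such an expansion ([19], Theorems 1 and 2) does not use independence. We may take $a>2$, so the central limit theorem for strongly mixing sequences ([17], Theorem 4.2) applies to the linear term. This proves the next result.

COROLLARY 2.2. *Under the conditions of Theorem* 2.2 *and conditions* 1–3,

$$\sqrt n(\hat t_n-t_0)\Rightarrow N(0,m^2\Lambda^{-1}\Omega\Lambda^{-1}),$$

*where $\Omega$ is the long-run covariance matrix of $\nabla\tau_{t_0}(X_i)$.*

Han's estimator has the semialgebraic kernel $1\{(y-y')(x-x')^\top(t,1)>0\}$. For it, condition 3 holds if the event $\{(x-x')^\top(t_0,1)=0,\ x\ne x'\}$ is null under $\mathbf P^2$ and every $\mathbf Q_g$.

## 3. PROOFS

We use repeatedly the following consequences of the definition of $\alpha$. If $u,u'$ take values in $[0,M]$ and are measurable for $\mathcal A,\mathcal B$ respectively, then $|\mathrm{Cov}(u,u')|\le M^2\alpha(\mathcal A,\mathcal B)$. For a vector of length $N$,

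$$\Big|\mathbb P(Y_i\in c_i\text{ for all }i)-\prod_i\mathbf P_i(c_i)\Big|\le N\alpha(Y).\tag{3.1}$$

Passing to a subvector, or applying independent random maps to the coordinates, does not increase $\alpha(Y)$. We write $\mathbb P_F=\mathbb P(\cdot\mid F)$.

**3.1. The coupling.** We begin with the conditioning lemma.

LEMMA 3.1. *For all $N$ and $0<\lambda<1$ there is $A_0$ with the following property. Let $0<\varepsilon\le1/2$, let $Y$ have length $N$ with $\alpha(Y)\le\varepsilon^{2A_0}$, and let $\mathbb P(E)\ge\varepsilon$. Then there is an event $F\subset E$ with $\mathbb P(F)\ge\varepsilon^{A_0}$ such that $\alpha(Y)\le\lambda$ under $\mathbb P_F$.*

Proof of Lemma 3.1. Let $\mathcal A_j=\sigma(Y_1,\dots,Y_j)$ and $\mathcal B_j=\sigma(Y_{j+1},\dots,Y_N)$. Let $D(F,\mathcal G)$ be the relative entropy of $\mathbb P_F$ with respect to $\mathbb P$ on the $\sigma$-field $\mathcal G$. With $\kappa=\lambda^2/2$ define

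$$J_j(F)=\log\frac1{\mathbb P(F)}-D(F,\mathcal A_j)-D(F,\mathcal B_j),\qquad\Psi(F)=\sum_{j=1}^{N-1}\kappa^jJ_j(F).$$

Since $\sum_j\kappa^j\le1$, we have $\Psi(E)\le\log(1/\varepsilon)$.

For a lower bound, put $u=\mathbb P(F\mid\mathcal A_j)/\mathbb P(F)$ and $u'=\mathbb P(F\mid\mathcal B_j)/\mathbb P(F)$. By Jensen's inequality,

$$J_j(F)=-\mathbb E_F\log\big(\mathbb P(F)uu'\big)\ge-\log\mathbb E(uu')\ge-\log\big(1+\alpha(Y)/\mathbb P(F)^2\big).$$

Hence $\Psi(F)\ge-\log2$ whenever $\alpha(Y)\le\mathbb P(F)^2$.

Suppose that $\alpha(Y)>\lambda$ under $\mathbb P_F$. Choose $j$, $A\in\mathcal A_j$ and $B\in\mathcal B_j$ whose indicators have covariance exceeding $\lambda$ in absolute value under $\mathbb P_F$. Split $F$ into $F\cap B$ and $F\setminus B$. Both parts have $\mathbb P_F$-probability at least $\lambda$.

Let $I(\mathcal G)$ be the mutual information of $1_B$ and $\mathcal G$ under $\mathbb P_F$, and let $H\le\log2$ be the entropy of $1_B$. Averaged over the two parts, $D(\cdot,\mathcal G)$ increases by $I(\mathcal G)$, and $\log(1/\mathbb P(\cdot))$ increases by $H$. So $J_i$ changes on average by $H-I(\mathcal A_i)-I(\mathcal B_i)$.

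For $i\le j$ we have $B\in\mathcal B_i$, so this change is $-I(\mathcal A_i)\le0$. For $i=j$ it is at most $-2\lambda^2$, by Pinsker's inequality. For $i>j$ it is at most $1$. Thus $\Psi$ changes on average by at most

$$-4\kappa^{j+1}+\sum_{i>j}\kappa^i\le-\kappa^N.$$

Replace $F$ by a part on which $\Psi$ decreases by at least $\kappa^N$.

Start from $E$ and iterate. Put $T=\lceil\kappa^{-N}\log(4/\varepsilon)\rceil$, and choose $A_0=A_0(N,\lambda)$ so that $\varepsilon\lambda^T\ge\varepsilon^{A_0}$ for all $\varepsilon\le1/2$. During the first $T$ steps, $\mathbb P(F)\ge\varepsilon^{A_0}$, so $\Psi(F)\ge-\log2$. After $T$ steps we would have $\Psi(F)\le-\log4$. The iteration therefore stops earlier. ∎

LEMMA 3.2. *Let $K_0$ exceed the mixing dimension. There is $A$ such that, for $k\le m$, $v\in\{0,1\}$, $0<\varepsilon\le1/2$, disjoint $k$-sets $I_1,\dots,I_{K_0}$ and $\alpha(Y)\le\varepsilon^A$,*

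$$\mathbb P\big(\exists f\in\mathfrak F_k:\ f(Y_{I_j})=v,\ \mathbf P_{I_j}(f=v)\le\varepsilon^A\text{ for all }j\big)\le\varepsilon.$$

Proof of Lemma 3.2. Choose $\lambda$ such that there is no $\lambda$-witness for any $(k,K_0)$. Discard the unused coordinates of $Y$. If the event had probability above $\varepsilon$, Lemma 3.1 would give a part $F$ of it. Under $\mathbb P_F$ the marginals are at most $\varepsilon^{-A_0}\mathbf P_i$. If $A\ge2A_0$ and $2^{-(A-mA_0)}\le\lambda$, then $Y$ under $\mathbb P_F$ is a $\lambda$-witness, a contradiction. ∎

The next lemma is the classical double sampling argument.

LEMMA 3.3. *Let a measurably parametrized class $\mathcal D$ have at most $(2N+1)^V$ traces on any $N$ points. If $Z_1,\dots,Z_K$ are independent with laws $\mu_j$ and $K>V$, then*

$$\mathbb P\big(\exists D\in\mathcal D:\ Z_j\in D,\ \mu_j(D)\le\delta\text{ for all }j\big)\le C_K\delta^{K-V}.$$

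Proof of Lemma 3.3. We may assume $\delta\le1/2$. Take $M=\lfloor1/\delta\rfloor$ independent copies of each $Z_j$. Suppose the event occurs for the first copies, with a set $D$. Then $D$ misses all the other copies with conditional probability at least $(1-\delta)^{K(M-1)}\ge e^{-K}$. There are $M^K$ ways of choosing one copy of each $Z_j$. They are equally likely to be traces, and at most $(2KM+1)^V$ of them are traces. So the probability in question is at most $e^K(2KM+1)^VM^{-K}$. ∎

Given finite partitions $\mathcal P_i$, take independent variables $U_{i,c}$ with laws $\mathbf P_i(\cdot\mid c)$, $c\in\mathcal P_i$, independent of everything else. The *resampling* of $Y$ is the vector $Y'$ with $Y_i'=U_{i,c}$, where $c$ is the cell of $Y_i$. It has the same cells and marginals as $Y$, and $\alpha(Y')\le\alpha(Y)$.

LEMMA 3.4. *Assume* (V). *For every law $\mathbf P$ and $0<\delta\le1/2$ there is a partition $\mathcal P(\mathbf P,\delta)$, with cells of mass at least $\delta^C$, such that the following holds. Let $Y$ have $n$ independent coordinates and be resampled in refinements of the partitions $\mathcal P(\mathbf P_i,\delta)$. Then, for $K>V$ and disjoint $k$-sets $I_1,\dots,I_K$,*

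$$\mathbb P\big(\exists f\in\mathfrak F_k:\ f(Y_{I_j})\ne f(Y'_{I_j})\text{ for all }j\big)\le C_K\delta^{K-V}.\tag{3.2}$$

*Moreover, $Y$ and $Y'$ are $mK$-matched outside an event of probability $C_Kn^{mK}\delta^{K-V}$.*

Proof of Lemma 3.4. Take the atoms generated by a $\delta/2$-net of $\mathfrak F_1$ in $L_1(\mathbf P)$. Their number $M$ is at most a power of $1/\delta$. Merge those of mass below $\delta/(2M)$ into the heaviest one. Every member of $\mathfrak F_1$ now agrees with the indicator of a union of cells outside a set of mass $\delta$.

Replacing coordinates one at a time gives $\mathbb P(f(Y_I)\ne f(Y_I'))\le2k\delta$ for each $f\in\mathfrak F_k$. Lemma 3.3, applied to the sets $\{(y,y'):f(y)\ne f(y')\}$, gives (3.2). For the last assertion, take a union bound over $k$ and the $I_j$. Then let $E_f$ be the union of a maximal family of disjoint $k$-sets on which $f$ disagrees. ∎

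Proof of Theorem 2.1. *(a) implies (b).* Fix $K_0$ larger than $V$ and the mixing dimension, and take $A$ from Lemma 3.2. Let $0<\varepsilon\le1/(2|\mathcal Q|)$, and put

$$\rho=\varepsilon^A/2,\qquad\delta=\rho^{K_0}\varepsilon.$$

Resample $Y$ in the common refinements of $\mathcal Q$ and $\mathcal P(\mathbf P_i,\delta)$. These have at most $M=\varepsilon^{-C}$ cells. Suppose that $\alpha:=\alpha(Y)\le\varepsilon^{A'}$, where $A'$ is a sufficiently large constant.

Fix disjoint $k$-sets $I_1,\dots,I_{K_0}$, and consider only their $N=kK_0$ coordinates. Let $c_i$ be the cell of $Y_i$, and put $R_j=\bigotimes_{i\in I_j}\mathbf P_i(\cdot\mid c_i)$. We bound the probabilities of two kinds of events.

The first event is that some $f\in\mathfrak F_k$ has $R_j(f=0)>\rho$ and $R_j(f=1)>\rho$ for all $j$. It depends only on the cells. Suppose first that $Y$ has independent coordinates. Given cells in this event, $f(Y_{I_j})\ne f(Y'_{I_j})$ for all $j$ with probability at least $\rho^{K_0}$. By (3.2), the event has probability at most $C\rho^{-K_0}\delta=C\varepsilon$. In general, (3.1) adds at most $NM^N\alpha\lesssim\varepsilon$.

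The second event, for a given $v$, is that some $f\in\mathfrak F_k$ has $f(Y_{I_j})=v$ and $R_j(f=v)\le\rho$ for all $j$. Condition on the event $F$ that the cells take specified values. The $F$ with $\mathbb P(F)<\tau:=\varepsilon M^{-N}$ have total probability at most $\varepsilon$.

Consider any other $F$. At each splitting of the indices, write $F=F_1\cap F_2$, with $F_1$ in the past and $F_2$ in the future. For a past event $B_1$ and a future event $B_2$,

$$|\mathbb P_F(B_1\cap B_2)-\mathbb P(B_1\mid F_1)\mathbb P(B_2\mid F_2)|\le2\alpha/\tau.$$

So the mixing coefficient of $Y$ under $\mathbb P_F$ is at most $6\alpha/\tau\le\varepsilon^A$. By (3.1), its marginals are within $2N\alpha/\tau\le\rho/m$ of $\mathbf P_i(\cdot\mid c_i)$ in total variation. The products of these marginals over $I_j$ therefore give $\{f=v\}$ mass at most $2\rho=\varepsilon^A$. Lemma 3.2, applied under $\mathbb P_F$, shows that the second event has probability at most $2\varepsilon$ in all. The same holds with $Y'$ in place of $Y$.

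Now suppose $f(Y_I)\ne f(Y_I')$. Either both values of $f$ have mass above $\rho$ in the box of $Y_I$, or a value $v$ of mass at most $\rho$ is taken at $Y_I$ or at $Y_I'$. This gives five types of sets $I$. Among $5K_0$ disjoint such sets, $K_0$ have the same type. By a union bound, $Y$ and $Y'$ are $K$-matched, with $K=5mK_0$, outside an event of probability $Cn^K\varepsilon$.

Finally, since $c_i$ takes at most $M$ values,

$$\tfrac12\sum_c\mathbb E\big|\mathbb P(c_i=c\mid c_1,\dots,c_{i-1})-\mathbf P_i(c)\big|\le M\alpha.$$

So the law of $(c_1,\dots,c_n)$ is within $nM\alpha\le n\varepsilon$ of the product of its marginals in total variation. Couple it maximally with independent cells $c_i^*$, and set $Y_i^*=U_{i,c_i^*}$. Then $Y^*$ is an independent version of $Y$, and it equals $Y'$ outside an event of probability $n\varepsilon$.

Taking $\varepsilon=\alpha^{1/A'}$ proves (b). The bound is trivial if this $\varepsilon$ exceeds $1/(2|\mathcal Q|)$, and if $\alpha=0$ we take $Y^*=Y$.

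*(b) implies (d).* Discard the unused coordinates. For an independent version, the left-hand side of (d) is at most $Cn^{-1/2}$, by symmetrization and chaining. Matching changes the sum by at most $K$. So in general the left-hand side is at most $Cn^{-1/2}+Cn^K\alpha(Y)^\theta$. This suffices if $n\le n_0:=\lceil\alpha(Y)^{-\theta/(K+1)}\rceil$. Otherwise split the sets $I_j$ into groups of sizes between $n_0$ and $2n_0$, and average. This gives (d) with exponent $\theta/(2K+2)$.

*(d) implies (a).* For a $\lambda$-witness, the left-hand side of (d) is at least $1-\lambda$. This is impossible when $n$ is large and $\lambda$ is small.

Clearly (b) implies (c). It remains to show that *(c) implies (a)*. Suppose that (c) holds with some $K$ and that the dimension is infinite. Take $\lambda$-witnesses $Y$ with $K+V+1$ sets and a fixed length $N$, with $\lambda\to0$.

Let $(\ell_i)_{i\in\mathbb Z}$ be independent and uniform on $[N]$. Cut $\mathbb Z$ into maximal runs along which $\ell_{i+1}=\ell_i+1$. Give each run an independent copy of $Y$, and let $X_i$ be its $\ell_i$-th coordinate. This sequence is stationary, with marginal $\mathbf P=N^{-1}\sum_i\mathbf P_i$. Given the labels, at most one run crosses each splitting. The conditional law of the past depends only on the past labels, and likewise for the future. Hence $\alpha_1\le\lambda$ and $\alpha_N=0$.

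Let $H_i=\{d\mathbf P_i/d\mathbf P\ge1/(2N)\}$, so that $\mathbf P_i(H_i^c)\le1/(2N)$. Apply (c) with $n=N$, with $\varepsilon=N^{-N}/4$, and with $\mathcal Q$ generated by the $H_i$. With probability at least $N^{-N}/2$ we have $\ell_i=i$ and $X_i\in H_i$ for all $i\le N$. So, with probability at least $N^{-N}/4$, some $f\in\mathfrak F_k$ satisfies

$$X^*_{I_j}\in\{f=v\}\cap\prod_{i\in I_j}H_i,\qquad\mathbf P_{I_j}(f=v)\le\lambda,$$

for at least $V+1$ values of $j$. Each displayed set has $\mathbf P^k$-measure at most $(2N)^k\lambda$. Since $X^*$ is i.i.d., Lemma 3.3, with each tuple tagged by its index $j$, bounds this probability by $C\lambda$. This is a contradiction for small $\lambda$. ∎

Proof of Corollary 2.1. That (ii) implies (i) is clear. To get (ii) from (iii), apply (d) to $n$ independent copies of the pair, placed one after another, and let $n\to\infty$.

Assume (i). It excludes witnesses for $k=2$ when $\lambda$ is small. Let $Y$ be a $\lambda'$-witness for $(1,K)$. By measurable selection, there is $Z$ such that the section $h(Z,\cdot)$ is the kernel in Definition 2.1. Let $J$ be independent and uniform on $[K]$. Then $h(Z,Y_J)=v$ a.s., while $\{h=v\}$ has mass at most $\lambda'$ under the product of the marginals. Also

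$$\alpha(Z,Y_J)\le\sup_B\Big\|\frac1K\sum_j\big(1_B(Y_j)-\mathbf P_j(B)\big)\Big\|_2\le(1/K+\lambda')^{1/2}.$$

This contradicts (i) for large $K$ and small $\lambda'$, so the dimension is finite. Finally, if the sections shattered arbitrarily large sets, independent uniform samples from these sets would be witnesses for every $K$. Hence (V) holds. ∎

Proof of Proposition 2.1. Semialgebraic families of bounded complexity are VC, which gives (V). We use the following cutting lemma. Let $R(u,z)$ be a semialgebraic relation, let $\mu$ be a law for $z$, and let $0<\delta<1$. Then the $u$-space has a partition into at most $C\delta^{-d_0}$ semialgebraic cells of bounded complexity such that, for each cell $c$,

$$\mu\{z:R(\cdot,z)\text{ is not constant on }c\}\le\delta.$$

The constants depend only on the complexity of $R$.

Indeed, by [8], for any $r$ points $z$ there is a partition into $r^{O(1)}$ cells of bounded complexity on which the corresponding $R(\cdot,z)$ are constant. The displayed sets, for all cells of this complexity, form a VC class. So one can choose $r=O(\delta^{-2})$ points that meet each of them of mass above $\delta$. See [9] for general versions.

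Take for $u$ the parameter of $\mathfrak F_k$. Then the sets $\{f=v\}$ are covered by $C\delta^{-d_0}$ brackets $[D^-,D^+]$ of bounded complexity with $\mu(D^+\setminus D^-)\le\delta$. With the ergodic theorem, this gives (G).

Next, let $D\subset\mathcal X^k$ have bounded complexity, and fix a product law. Then $D$ is contained in a union of at most $M(\delta)$ disjoint boxes whose mass exceeds that of $D$ by at most $\delta$, with $M(\delta)$ independent of the law. For $k=1$ the set $D$ is a box. For $k>1$, cut with $u=x_1$, replace the part of $D$ above each cell by the product of the cell with the projection of that part, and use induction on $k$.

Now consider a $\lambda$-witness with $K>d_0$, and let $\mu=K^{-1}\sum_j\mathbf P_{I_j}$. Almost surely, some bracket has $Y_{I_j}\in D^+$ and $\mathbf P_{I_j}(D^+)\le\lambda+K\delta$ for all $j$. Cover $D^+$ by boxes separately for each $j$, and use (3.1). This gives

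$$1\le C\delta^{-d_0}\big[(\lambda+(K+1)\delta)^K+kKM(\delta)^K\lambda\big].$$

Letting $\lambda\to0$ and then $\delta\to0$ gives a contradiction. ∎

**3.2. Sums over separated indices.** From now on the hypotheses of Theorem 2.2 hold. Put

$$\xi_i=\delta_{X_i}-\mathbf P,\qquad\xi_{\mathbf i}=\xi_{i_1}\otimes\dots\otimes\xi_{i_k}.$$

For a random signed measure $\mu$ on $\mathcal X^k$, write $\|\mu\|=\sup_{f\in\mathfrak F_k}|\mu f|$, and let $\|\mu\|_p$ be the $L_p$ norm of this supremum. Freezing arguments shows that $\|\mu\otimes\nu\|$ is at most $\|\nu\|$ times the total variation of $\mu$.

For $L\ge2$ let $\mathcal P_L=\mathcal P(\mathbf P,L^{-m-1})$. Its cells have mass at least $L^{-b}$, where $b$ depends only on $\mathfrak F$. Let $\Pi_L$ be conditional expectation under $\mathbf P^k$ given the boxes of $\mathcal P_L$. We write $\mu\Pi_L$ for $f\mapsto\mu(\Pi_Lf)$. A tuple is *$q$-separated* if its entries are at mutual distance at least $q$.

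In the next two lemmata, $0<\eta\le1/(8m)$, the integer $p$ is even with $p\ge\max\{4m,16V(2bm+1)\}$, and $a$ is large in terms of $\mathfrak F$, $p$ and $\eta$.

LEMMA 3.5. *Let $q=\lceil L^\eta\rceil$ and let $H\subset\mathbb Z$ have at most $2mL$ elements. Let the weights $|w_{\mathbf i}|\le1$ be supported on $q$-separated tuples in $H^k$. Then*

$$\Big\|\sum w_{\mathbf i}\xi_{\mathbf i}\Big\|_p\lesssim q^kL^{k/2},\qquad\Big\|\sum w_{\mathbf i}\xi_{\mathbf i}(1-\Pi_L)\Big\|_p\lesssim L^{k/2-1/8}.$$

Proof of Lemma 3.5. Suppose first that the elements of $H$ are themselves at mutual distance at least $q$. We prove the bounds $L^{k/2}$ and $L^{k/2-1/4}$ in this case.

Let the $Z_i$ be i.i.d. with law $\mathbf P$, independent of $X$. Put $\zeta_i=\delta_{X_i}-\delta_{Z_i}$, and let $\zeta_{\mathbf i}$ be the tensor products. Let $Y$ list the variables $X_i,Z_i$, $i\in H$, in the order of time. Then $\alpha(Y)\le\alpha_q$.

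Take $Y^*$ from Theorem 2.1(b) with $\mathcal Q=\mathcal P_L$. Resample $Y$ and $Y^*$ in $\mathcal P_L$ with the same variables $U_{i,c}$, obtaining $Y'$ and $Y^{*\prime}$. Both $Y^*$ and $Y^{*\prime}$ are i.i.d. The failure probability in Lemma 3.4 is $C_KL^{(m+1)V-K}$. So there is $K_1=K_1(p)$ such that, outside an event of probability $CL^{-mp}$, we have $Y'=Y^{*\prime}$ and $Y$ is $K_1$-matched with both $Y^*$ and $Y^{*\prime}$. The exceptional event contributes $O(1)$ to all the $L_p$ norms below.

Let $\hat Y$ be $Y^*$ or $Y^{*\prime}$, and define $\hat\zeta$ accordingly. Then

$$\Big\|\sum w_{\mathbf i}\hat\zeta_{\mathbf i}\Big\|_p\lesssim L^{k/2}.\tag{3.3}$$

This is the usual bound for independent variables [3]. Indeed, exchanging the two variables at each time inserts Rademacher signs. Given the data, we obtain $2^k$ Rademacher chaoses indexed by $\mathfrak F_k$. By hypercontractivity, the increments of each have $L_r$ norm at most $C_rL^{k/2}(\mu|f-f'|)^{1/2}$, for an empirical probability $\mu$. Chaining with $r>\max(p,2V)$ gives (3.3).

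We show by induction on $k$ that (3.3) also holds for $\zeta$; the case $k=0$ is trivial. Fix $f$ and an outcome outside the exceptional event. Then $(\zeta_{\mathbf i}-\hat\zeta_{\mathbf i})f=0$ unless $\mathbf i$ meets a set of at most $K_1$ times. Apply inclusion–exclusion to the positions whose entries lie in that set, and freeze the corresponding arguments. This gives

$$\Big\|\sum w_{\mathbf i}(\zeta_{\mathbf i}-\hat\zeta_{\mathbf i})\Big\|\lesssim\max_{\emptyset\ne J\subset[k]}\max_{\mathbf i_J}\Big(\Big\|\sum_{\mathbf i_{J^c}}w_{\mathbf i}\zeta_{\mathbf i_{J^c}}\Big\|+\Big\|\sum_{\mathbf i_{J^c}}w_{\mathbf i}\hat\zeta_{\mathbf i_{J^c}}\Big\|\Big).$$

There are $O(L^k)$ terms in the maximum, each of $L_p$ norm $O(L^{(k-1)/2})$. Since $k/p\le1/4$,

$$\Big\|\sum w_{\mathbf i}(\zeta_{\mathbf i}-\hat\zeta_{\mathbf i})\Big\|_p\lesssim L^{k/2-1/4}.\tag{3.4}$$

With (3.3), this completes the induction. Estimate (3.4) also holds for the measures $\zeta'$ built from $Y'$. Since $\mathbb E(\zeta_{\mathbf i}\mid X)=\xi_{\mathbf i}$ and $\mathbb E(\zeta'_{\mathbf i}\mid X)=\xi_{\mathbf i}\Pi_L$, Jensen's inequality gives both bounds.

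For general $H$, select each of its elements independently with probability $1/(2q)$. Keep a selected element if no other selected element is at distance less than $q$. A $q$-separated tuple is kept with probability $p_{\mathbf i}\ge(8q)^{-k}$. The original sum is the mean of the sum over kept tuples with weights $w_{\mathbf i}/p_{\mathbf i}$. So the previous bounds hold with an extra factor $Cq^k\lesssim L^{1/8}$. ∎

We next remove the factor $q^k$ for the unweighted sum. Put $q=\lceil n^\eta\rceil$. Let $W_s$ be the sum of $\xi_{\mathbf i}$ over the $q$-separated $\mathbf i\in[n]^s$, and let $T_L=\sum_B|W_s(B)|$, where $B$ runs over the boxes of $\mathcal P_L$. For $s=0$ put $W_0=T_L=\Pi_L=1$.

LEMMA 3.6. *If $s\le m$ and $L\in[2,n]$ is a power of two, then*

$$\|W_s(1-\Pi_L)\|_p\lesssim n^{s/2}L^{-1/16},\qquad\|T_L\|_p\lesssim n^{s/2}L^{bm}.$$

Proof of Lemma 3.6. Let $s\ge1$. We use the standard counting method for moments ([17], Chapter 2). The *isolation* of a list of integers is the largest distance from an entry to the nearest other entry. The number of lists of length $r$ in $[N]$ with isolation at most $g$ is $O(N^{r/2}(g+1)^r)$, since the entries form at most $r/2$ clusters.

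A product of variables $\xi_i(c)$ whose list of times has isolation $g\ge1$ has expectation $O(\alpha_g)$. To see this, apply the covariance inequality on both sides of the isolated centered factor. Expanding the $p$-th power gives, for any box $B$ and bounded weights on $[n]^s$,

$$\Big\|\sum w_{\mathbf i}\xi_{\mathbf i}(B)\Big\|_p\lesssim n^{s/2}.\tag{3.5}$$

This proves the bound on $T_L$.

If $L\le n<2L$, the first bound follows from Lemma 3.5. By summation over dyadic scales, it remains to show that, for $2L\le n$ and $\Delta=\Pi_{2L}-\Pi_L$,

$$\|W_s\Delta\|_p\lesssim n^{s/2}L^{-1/16}.\tag{3.6}$$

Divide $[n]$ into consecutive windows of length $L$, the last possibly shorter. Write $W_s=\sum_{\mathbf u}W^{\mathbf u}$ according to the windows $\mathbf u=(u_1,\dots,u_s)$ of the indices. Lemma 3.5, applied with $L$ and with $2L$, gives $\|W^{\mathbf u}\Delta\|_p\lesssim L^{s/2-1/8}$.

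Fix $f\in\mathfrak F_s$, and expand $\mathbb E(W_s\Delta f)^p$ over lists of $sp$ windows. By Hölder's inequality, the lists with isolation at most one contribute

$$O\big((n/L)^{sp/2}L^{(s/2-1/8)p}\big).$$

The function $\Delta f$ is a combination of $O(L^{bm})$ indicators of boxes with bounded coefficients. So a list with isolation $g\ge2$ contributes $O(L^{(b+1)mp}\alpha_{(g-1)L})$. For $a\ge(b+1)mp+2$, these lists contribute $O((n/L)^{sp/2})$ altogether. Therefore

$$\|W_s\Delta f\|_p\lesssim n^{s/2}L^{-1/8}.$$

Take an $L^{-2bm-1}$-net of $\mathfrak F_s$ in $L_1(\mathbf P^s)$. It has $O(L^{V(2bm+1)})$ members, so the maximum over the net costs a factor $O(L^{1/16})$. Since $\|\Pi_L\varphi\|_\infty\le L^{bm}\mathbf P^s|\varphi|$, replacing $f$ by its nearest member of the net changes $W_s\Delta f$ by at most $CL^{-bm-1}(T_L+T_{2L})$. This has $L_p$ norm $O(n^{s/2}L^{-1})$, and (3.6) follows. ∎

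We record a consequence. If $\varphi$ is a mixture of members of $\mathfrak F_s$ with respect to a signed measure of total variation at most $M$, then

$$|W_s\varphi|\le M\|W_s(1-\Pi_L)\|+T_L\min\{\|\varphi\|_\infty,\ L^{bm}\mathbf P^s|\varphi|\}.\tag{3.7}$$

**3.3. The Hoeffding terms.** Let $S_k=\sum_{\mathbf i\in I_k^n}\xi_{\mathbf i}$, so that

$$\mathcal U_n^{(k)}(\pi_kf)=\frac{(n-k)!}{n!}\,S_k\otimes\mathbf P^{m-k}(f).$$

Indices that are close in time will be collected in

$$\Gamma_g=\sum_{i,\,i+g\in[n]}\xi_i\otimes\xi_{i+g},\qquad\Gamma=\sum_{0<|g|<q}\Gamma_g.$$

Proof of Theorem 2.2. We may assume that $n$ is large and, by increasing $p$, that it is as in Section 3.2. Put

$$R=16(m+1)(bm+1),\qquad\eta=1/(1+4pR),$$

and take $a$ so large that the preceding lemmata hold for $p$ and $2p$.

*Reduction to pairs.* We claim that, on symmetric functions,

$$S_k=\sum_{0\le r\le k/2}\kappa_{k,r}\,\Gamma^{\otimes r}\otimes W_{k-2r}+R_k,\qquad\|R_k\|_p\lesssim n^{k/2-1/4}.\tag{3.8}$$

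Given $\mathbf i\in[n]^k$, join two positions if their entries are at distance less than $q$, and call the connected components clusters. The sum in (3.8) runs over the partial matchings of $[k]$, with $\Gamma$ on each matched pair and $W$ on the other positions. If all clusters of $\mathbf i$ have size at most two, the only matching that can count $\mathbf i$ is the set of its clusters of size two. It counts $\mathbf i$ exactly when the entries are distinct.

So $R_k$ is a sum with bounded weights over tuples having a cluster of size at least three. If there are $s$ singletons and $u$ other clusters, then $2u+s\le k-1$. Fix the partition into clusters and the entries outside the singletons, in $O(n^uq^{k-s})$ ways. Apply Lemma 3.5 with $L=n$ to the singletons. This gives $\|R_k\|_p\lesssim n^{(k-1)/2}q^k$, which proves (3.8).

*Control of the pairs.* Let $0<|g|<q$. Split $\Gamma_g$ according to the residue of $i$ modulo $3|g|$. In each part the pairs are disjoint, and all the indices are at mutual distance at least $|g|$. Use

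$$\xi_i\otimes\xi_{i+g}=(\delta_{X_i}\otimes\delta_{X_{i+g}}-\mathbf P^2)-\xi_i\otimes\mathbf P-\mathbf P\otimes\xi_{i+g}\tag{3.9}$$

and Theorem 2.1(d) with $k=1,2$. We obtain

$$\mathbb E\|\Gamma_g\|\lesssim n\big((|g|/n)^{1/2}+\alpha_{|g|}^\theta\big).$$

Now $\|\Gamma_g\|\le4n$ and $|g|^{1+4pR}\le n$. So, if $a\theta\ge2pR$,

$$\|\Gamma_g\|_{2p}\lesssim n|g|^{-R}.\tag{3.10}$$

*Summation over the lags.* Let $r\ge1$, $s=k-2r$ and $g=\max_l|g_l|$. For $f\in\mathfrak F_k$, integrate $2r$ of its arguments against $\Gamma_{g_1}\otimes\dots\otimes\Gamma_{g_r}$. The result $\varphi$ is a mixture as in (3.7), with $M=(4n)^r$. It satisfies $\|\varphi\|_\infty\le(4n)^{r-1}\|\Gamma_{g_l}\|$ for each $l$.

Choose a power of two $L$ with $g^{16(m+1)}<L\le2g^{16(m+1)}$; note that $L\le n$. By (3.7), (3.10), Lemma 3.6 and the Cauchy–Schwarz inequality,

$$\|\Gamma_{g_1}\otimes\dots\otimes\Gamma_{g_r}\otimes W_s\|_p\lesssim n^{k/2}(L^{-1/16}+L^{bm}g^{-R})\lesssim n^{k/2}g^{-m-1}.\tag{3.11}$$

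There are $O(g^{r-1})$ vectors of lags with maximum $g$, so these bounds are summable. For $r=0$, use (3.7) with $L=2$. Together with (3.8), this proves (2.2).

For the local inequalities we may round $L$ down to a power of two. Since $S_1=W_1$, (2.3) follows from (3.7) and Lemma 3.6 with $\varphi=\mathbf P^{m-1}(f-f')$.

For (2.4), write $S_2=W_2+\Gamma$, and treat $W_2$ in the same way. By (3.10), the lags $|g|>L$ contribute $O(n/L)$. For each remaining lag, $|f-f'|\le F$ gives

$$\mathbb E\sup|\Gamma_g\otimes\mathbf P^{m-2}(f-f')|\le n\big(\mathbf Q_{|g|}\otimes\mathbf P^{m-2}F+3\mathbf P^mF\big)\le4n\gamma.$$

Summing over $|g|\le L$ completes the proof. ∎

Proof of Theorem 2.3. We first show that, jointly for finitely many boxes $B=c_1\times\dots\times c_s$,

$$n^{-s/2}W_s(B)\Rightarrow\mathbb H_s(B).\tag{3.12}$$

Repeat the argument for (3.8) with the sum over all of $[n]^s$ and with $\Gamma+\Gamma_0$ in place of $\Gamma$. Use (3.5) for the remainder. This gives

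$$\prod_{l=1}^s\sum_{i\le n}\xi_i(c_l)=\sum_{\mathcal M}\prod_{\{l,l'\}\in\mathcal M}(\Gamma+\Gamma_0)(c_l\times c_{l'})\;W_{s-2|\mathcal M|}\Big(\prod_{l\text{ unmatched}}c_l\Big)+o_{\mathbb P}(n^{s/2}),$$

where $\mathcal M$ runs over the partial matchings of $[s]$.

The variance of $\Gamma_g(c\times c')$ is $O(n(|g|+1))$, and $q^{3/2}=o(n^{1/2})$. Hence $n^{-1}(\Gamma+\Gamma_0)(c\times c')\to\sigma(c,c')$ in probability. The sums $n^{-1/2}\sum_i\xi_i(c)$ converge jointly to $\mathbb G(c)$ by the central limit theorem [17]. In the limit, the last display is the recursion that defines Wick products. So (3.12) follows by induction on $s$.

For an integer $g_0$ and a power of two $L$, define

$$S_k^{g_0,L}=\sum_{0\le r\le k/2}\kappa_{k,r}\,n^r\sum_{0<|g_1|,\dots,|g_r|\le g_0}\nu_{g_1}\otimes\dots\otimes\nu_{g_r}\otimes W_{k-2r}\Pi_L.$$

We compare this with (3.8) in three steps. By (3.11), removing the lags above $g_0$ costs $O(n^{k/2}/g_0)$ in mean. By Lemma 3.6, inserting $\Pi_L$ costs $C_{g_0}n^{k/2}L^{-1/16}$. Finally, (G), (3.9) and the bound $\|S_1\|_p\lesssim\sqrt n$ give $\|n^{-1}\Gamma_g-\nu_g\|_2\to0$ for each $g\ne0$. So, by the bound on $T_L$, replacing each $\Gamma_g$ by $n\nu_g$ costs $o(n^{k/2})$. This last step is not needed for $k=1$. Thus

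$$\limsup_{n\to\infty}n^{-k/2}\,\mathbb E\|S_k-S_k^{g_0,L}\|\le C/g_0+C_{g_0}L^{-1/16}.\tag{3.13}$$

The process $n^{-k/2}S_k^{g_0,L}\otimes\mathbf P^{m-k}$ is a fixed linear image in $\ell^\infty(\mathfrak F)$ of finitely many of the variables in (3.12). It therefore converges to the corresponding truncation of (2.5), jointly for different $k$, $g_0$ and $L$.

By Fatou's lemma and Lemma 3.6, these truncations are Cauchy in mean as $L\to\infty$. By (3.13), their limits are Cauchy in mean as $g_0\to\infty$. This defines $\mathbb K_k$. It is tight, being a limit of processes with finite-dimensional range, and $\mathbb K_1$ is Gaussian. The uniform approximation (3.13) now gives the asserted joint weak convergence.

The statement on $\sqrt n\,(\mathcal U_n^{(m)}-\mathbf P^m)$ follows from the case $k=1$, together with (2.1) and (2.2). ∎
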